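\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{theorem}{section}
\numberwithin{lemma}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\td}{\overset{d}\to}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf\Large Minimax rates for high quantiles of a heavy-tailed distribution from seasonal block data}

\vspace{20pt}

{\small
\noindent{\bf Abstract.} We study high quantile estimation from the $r+1$ largest values in each of $k$ independent and identically distributed blocks, with $r$ fixed. The $m$ variables in a block are independent but may have different distributions. Each tail is at most $\Lambda$ times the average tail, where $2\le\Lambda\le m$, and the average distribution lies in a Hall-type class with second-order exponent $\beta$. Put $n=km$ and
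\[
N=\min\big\{k,\ (n/\Lambda)^{(2r+2)/(2r+3)},\ n^{2\beta/(2\beta+1)}\big\}.
\]
If $k\to\infty$, $m/\log k\to\infty$ and $np\le N/2$, the minimax rate for the logarithm of the $(1-p)$-th quantile of the average distribution is $N^{-1/2}\log(N/(np))$. The middle term of $N$ is the cost of seasonality. It remains when the average distribution is exactly Pareto, and it disappears when the date of each block maximum is recorded. The lower bound rests on pairs of models with different average tails whose $r+1$ largest values have exactly the same joint distribution.

\vspace{10pt}
\noindent{\bf 2020 Mathematics Subject Classification:} 62G32, 62C20
}

\section{Introduction}\label{intro}

High quantiles of heavy-tailed distributions are used to measure the risk of floods, storms and large insurance losses. For a complete sample of independent and identically distributed (iid) variables, the standard estimators are those of Hill~\cite{Hill} and Weissman~\cite{Weissman}. The best possible rates for the tail index were found by Hall and Welsh~\cite{HW}; see also Drees~\cite{Drees}.

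Many records keep only a few of the largest values of each year. Paulauskas~\cite{Paul} and Qi~\cite{Qi} estimated the tail index from such block data, and Qi, Xie and Yang~\cite{QXY} estimated high quantiles. They observe the $r+1$ largest values in each of $k$ blocks of size $m$. Under a second-order condition and growth restrictions, their estimator of the logarithm of the $(1-p)$-th quantile is asymptotically normal with error of order $k^{-1/2}\log(1/(mp))$. Their examples include rainfall and snowfall, whose distributions change with the season, while their theorems assume a common distribution for all days. We ask how far this assumption can be removed, by any method of estimation.

For complete samples, Einmahl et al.~\cite{EHZ} treat asymptotically proportional tails, and Einmahl and He~\cite{EH} study the average distribution of general independent variables. For block data, Chen et al.~\cite{CLZ} and Daouia et al.~\cite{DPS} allow differences between blocks, and B\"ucher and Haufs~\cite{BH} allow stationary dependence. The effect of seasons on annual maxima is an old concern; see Carter and Challenor~\cite{CC}. It is also known that independent continuous distributions can be recovered, in the range of the data, from the maximum together with its label (Berman~\cite{Berman}), and, under regularity conditions, from all the order statistics without labels (Lamy~\cite{Lamy}). We know of no earlier minimax result for a few unlabelled order statistics of a heterogeneous block.

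Suppose that no day has a tail more than $\Lambda$ times the average, and call $M=m/\Lambda$ the effective length of the season. Assume that $r\ge1$ is fixed, $\Lambda\ge2$, $M\to\infty$, $m/\log k\to\infty$, and that the usual second-order bias is negligible. We show that the normal limit in \cite{QXY} holds for all such models if and only if $k=o(M^2)$. A different estimator keeps the same rate as long as $k=O(M^{2r+2})$, and beyond this range no estimator does. These last two facts follow from a minimax theorem that covers all $2\le\Lambda\le m$.

The main difficulty is in the lower bound. Matching the distribution of the number of exceedances at each threshold is not enough, since for unequal distributions the joint law of the order statistics carries further information. We match the whole joint law by exchanging the roles of two groups of $r+1$ days.

Section~\ref{main} describes the model and gives the results on estimators. Section~\ref{lower} contains the example and the lower bound. Section~\ref{dates} treats data with dates. The proofs are collected in Section~\ref{proofs}.

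\section{Estimators of high quantiles}\label{main}

A block consists of independent positive variables $X_1,\dots,X_m$ with continuous distribution functions $F_1,\dots,F_m$. We call the index $d$ of $X_d$ its date, and $(F_1,\dots,F_m)$ a model. Write
\[
F=\frac1m\sum_{d=1}^mF_d,\qquad \bar F=1-F,\qquad U(y)=F^-(1-1/y).
\]
The target is $x_p=U(1/p)$, the level exceeded on a fraction $p$ of all days in the long run.

Fix $\beta>0$, $L\ge0$ and $0<\gamma_-<\gamma_+$. Let $\mathcal P$ be the class of models such that, for some $\mu\in\mathbb R$ and $\gamma\in[\gamma_-,\gamma_+]$,
\begin{equation}\label{hall}
|\log U(y)-\mu-\gamma\log y|\le Ly^{-\beta}\quad\mbox{for all }y>1,
\end{equation}
and
\begin{equation}\label{season}
1-F_d(x)\le\Lambda\bar F(x)\quad\mbox{for all $x$ and $d$}.
\end{equation}
Condition \eqref{hall} is a uniform second-order bound, with $\beta$ in the role of $-\rho$. If $L=0$, then $F$ is exactly Pareto. Condition \eqref{season} is no restriction when $\Lambda=m$.

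Fix an integer $r\ge0$ and put $s=r+1$. There are $k$ iid blocks, and from the $i$-th block we observe only the $s$ largest values $X^{(i)}_{m,1}\ge\dots\ge X^{(i)}_{m,s}$. Set $n=km$ and $M=m/\Lambda$. All limits are taken along sequences with
\begin{equation}\label{growth}
k\to\infty,\qquad m/\log k\to\infty,\qquad 2\le\Lambda\le m.
\end{equation}
The model and $p$ may change along the sequence. The second condition in \eqref{growth} follows from the bias condition for equal blocks in \cite{QXY}, which bounds $k$ by a power of $m$.

For $r\ge1$, the estimators of Qi~\cite{Qi} and of Qi, Xie and Yang~\cite{QXY} are
\[
\widehat\gamma=\frac1{kr}\sum_{i=1}^k\sum_{j=1}^r\log\frac{X^{(i)}_{m,j}}{X^{(i)}_{m,s}},\qquad
\log\widehat x_p=\frac1k\sum_{i=1}^k\log X^{(i)}_{m,s}-a\widehat\gamma,
\]
where $a=\sum_{j=s}^m1/j+\log p$. The first theorem shows how much seasonality they tolerate.

\begin{theorem}\label{thm1}
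Assume \eqref{growth}, $r\ge1$, $M\to\infty$ and $mp\to0$. For every sequence of models in $\mathcal P$, both $\widehat\gamma/\gamma-1$ and $(\log\widehat x_p-\log x_p)/(\gamma|a|)$ are of the form
\begin{equation}\label{expansion}
(rk)^{-1/2}\zeta_n+b_n+O_p(Lm^{-\beta})+o_p(k^{-1/2}+M^{-1}),
\end{equation}
where $\zeta_n\td N(0,1)$ and $b_n=O(1/M)$ is nonrandom. There are models in $\mathcal P$ with $F$ exactly Pareto for which $\liminf M|b_n|>0$. In particular, if $Lk^{1/2}m^{-\beta}\to0$, then
\[
\frac{(rk)^{1/2}}{\gamma|a|}(\log\widehat x_p-\log x_p)\td N(0,1)
\]
holds for every sequence of models in $\mathcal P$ if and only if $k=o(M^2)$.
\end{theorem}

Thus a larger $r$ does not reduce the order of the seasonal bias. To do better we estimate $\lambda(x)=m\bar F(x)$, the mean number of exceedances of $x$ in a block. For $R=(R_1,\dots,R_s)$ with $R_1<1$, put $R_0=1$ and define $c_j(R)$ and $\Psi(R)$ by
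\begin{equation}\label{Psi}
\log\Big(\sum_{j=0}^r(R_j-R_{j+1})z^j\Big)=\sum_{j\ge0}c_j(R)z^j,\qquad
\Psi(R)=-\sum_{j=0}^r(s-j)c_j(R).
\end{equation}
Let $R_j(x)=P(X^{(1)}_{m,j}>x)$, let $\widehat R_j(x)$ be the proportion of blocks with $X^{(i)}_{m,j}>x$, and set
\[
\widehat\lambda(x)=\Psi\big(\widehat R_1(x),\dots,\widehat R_s(x)\big).
\]
For $r=0$ we have $\Psi(R)=-\log(1-R_1)$, which is the formula of Langbein~\cite{Langbein} linking annual maxima to exceedance rates. For $r=1$,
\[
\Psi(R)=-2\log(1-R_1)-\frac{R_1-R_2}{1-R_1}.
\]

Let $Z_1>\dots>Z_k$ be the ordered block maxima. For an integer $\ell$, take $Y_1=Z_{\ell+1}$ and $Y_2=Z_{4\ell+1}$, and define
\begin{equation}\label{new}
\widetilde\gamma=\frac{\log(Y_1/Y_2)}{\log\{\widehat\lambda(Y_2)/\widehat\lambda(Y_1)\}},\qquad
\widetilde x_p=Y_1\Big(\frac{\widehat\lambda(Y_1)}{mp}\Big)^{\widetilde\gamma}.
\end{equation}
Both are set to $1$ unless $0<\widehat\lambda(Y_1)<\widehat\lambda(Y_2)$. Finally, let $N=\min(N_1,N_2,N_3)$, where
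\[
N_1=k,\qquad N_2=(kM)^{2s/(2s+1)},\qquad N_3=n^{2\beta/(2\beta+1)},
\]
with the convention that $N_3=\infty$ if $L=0$.

\begin{theorem}\label{thm2}
Assume \eqref{growth}. The following hold for every sequence of models in $\mathcal P$.

(i) If $\ell=\lfloor N/50\rfloor$ and $np\le N/2$, then
\[
\widetilde\gamma-\gamma=O_p(N^{-1/2}),\qquad
\log\widetilde x_p-\log x_p=O_p\Big(N^{-1/2}\log\frac N{np}\Big).
\]

(ii) If $\ell\to\infty$, $\ell=o(N)$ and $np=o(\ell)$, then
\[
\frac{\ell^{1/2}(\log\widetilde x_p-\log x_p)}{\widetilde\gamma\log(\ell/(np))}\td N\Big(0,\frac3{4(\log4)^2}\Big).
\]
\end{theorem}

\noindent{\bf Remark 1.} Since the sequence of models is arbitrary, both statements are uniform over $\mathcal P$. Part (ii) gives confidence intervals for $\log x_p$ that need no estimate of the seasonal pattern. The choice of $\ell$ does use $\beta$ and $\Lambda$.

\section{Lower bounds}\label{lower}

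By Lemma~\ref{lemPsi} below, the law of the block data determines $\bar F(x)$ up to a relative error of order $(\Lambda\bar F(x))^{r+1}$. The next example shows that the exponent cannot be raised, even with infinitely many blocks.

\begin{theorem}\label{thm3}
Let $m$ be a multiple of $2s$ and let $0<\varepsilon\le1$. There are two models satisfying \eqref{season} with $\Lambda=2$ under which $(X^{(1)}_{m,1},\dots,X^{(1)}_{m,s})$ has the same distribution, and whose average distributions $F$ and $F^*$ satisfy, at some point $x$,
\[
\varepsilon/4\le\bar F(x)<\bar F^*(x)\le2\varepsilon,\qquad
\bar F^*(x)-\bar F(x)\ge c\,\varepsilon^{r+2}.
\]
Here $c>0$ depends only on $r$.
\end{theorem}

Using this construction at many levels at once, we can hide a change of the tail index. This gives the main result.

\begin{theorem}\label{thm4}
Assume \eqref{growth} and $np\le N/2$. There is a constant $c>0$, depending only on $r,\beta,L,\gamma_-,\gamma_+$, such that for all large $k$
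\[
\inf_{\widehat\theta}\sup_{\mathcal P}P\big(|\widehat\theta-\gamma|\ge cN^{-1/2}\big)\ge\frac14
\]
and
\[
\inf_{\widehat\theta}\sup_{\mathcal P}P\Big(|\widehat\theta-\log x_p|\ge cN^{-1/2}\log\frac N{np}\Big)\ge\frac14 .
\]
The infima are over all estimators based on the block data. Hence the rates in Theorem~\ref{thm2}(i) are minimax.
\end{theorem}

\noindent{\bf Remark 2.} Suppose that $L=0$ or $k=O(m^{2\beta})$. Then $N\asymp k$ if and only if $k=O(M^{2r+2})$. Under the conditions of Theorem~\ref{thm4}, this is therefore the exact range in which the rate of \cite{QXY} can be attained uniformly over $\mathcal P$.

\vspace{10pt}
\noindent{\bf Remark 3.} For bounded $\Lambda$ and $L>0$, the minimax rate for $\gamma$ is
\[
k^{-1/2}+n^{-b/(2b+1)},\qquad b=\min(\beta,r+1).
\]
So when $k\ge N_3$, the block data attain the Hall--Welsh rate if and only if $r+1\ge\beta$. By Theorem~\ref{thm1}, the worst-case error of $\widehat\gamma$ is at least of order $k^{-1/2}+m^{-1}\ge n^{-1/3}$ for every $r\ge1$ and every $\beta$.

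\vspace{10pt}
\noindent{\bf Remark 4.} Some lower bound on $m$ is needed in Theorem~\ref{thm4}, since nothing is hidden when $m=s$. The models in its proof have only $O(\log k)$ distinct daily distributions, but their densities have jumps and their tails are not proportional. We make no claim for smaller classes that exclude these features, and we do not determine the minimax constant.

\section{Block data with dates}\label{dates}

Now suppose that the dates of the $s$ observed values are also recorded. Let $D_j$ be the date of $Z_j$. The days act as independent competing risks for the maximum, so we use the product-limit estimator of Kaplan and Meier~\cite{KM}:
\[
\widehat F_d(x)=\prod_{j:\,Z_j>x,\ D_j=d}\Big(1-\frac1{k-j+1}\Big),\qquad
\widehat\lambda^\dagger(x)=\sum_{d=1}^m\big(1-\widehat F_d(x)\big).
\]

\begin{theorem}\label{thm5}
Assume \eqref{growth}, let $N^\dagger=\min(N_1,N_3)$, and suppose $np\le N^\dagger/2$. For dated block data, Theorem~\ref{thm2}(i) holds with $N^\dagger$ and $\widehat\lambda^\dagger$ in place of $N$ and $\widehat\lambda$, and Theorem~\ref{thm4} holds with $N^\dagger$ in place of $N$.
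\end{theorem}

\noindent{\bf Remark 5.} The rate no longer depends on $\Lambda$ or $r$. For example, let $F$ be Pareto and let the seasonality be unrestricted, so that $L=0$ and $\Lambda=m$. Then dated maxima give the rate $k^{-1/2}$ for $\gamma$, whereas $r+1$ undated values give $k^{-(r+1)/(2r+3)}$.

\section{Proofs}\label{proofs}

We write $C$ for positive constants that depend only on the fixed parameters. Put $T_d=\lambda(X_d)$, so that large observations correspond to small values of $T_d$. The distribution functions $G_d$ of the $T_d$ satisfy
\begin{equation}\label{G}
\sum_{d=1}^mG_d(t)=t,\qquad G_d(t)\le t/M,\qquad 0\le t\le m.
\end{equation}
Since $X_d=U(m/T_d)$ almost surely, \eqref{hall} gives
\begin{equation}\label{rep}
|\log X_d-\mu-\gamma\log(m/T_d)|\le L(T_d/m)^\beta.
\end{equation}
Let $T_{(1)}\le T_{(2)}\le\cdots$ be the ordered values in a block, and put $\nu(t)=\#\{d:T_d\le t\}$. For $t\le m$ we have $\E2^{-\nu(t)}\le e^{-t/2}$. Therefore, for all $t>0$,
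\begin{equation}\label{tails}
P(T_{(1)}\le t)\le t,\qquad P(T_{(s)}>t)=P(\nu(t)\le r)\le2^re^{-t/2}.
\end{equation}

The first lemma lets us specify a model on an initial interval only.

\begin{lemma}\label{lemext}
Let $g$ be continuous and increase from $0$ to $m$ on $[0,b']$, and let $b<b'$ satisfy $g(b)<m$. Let $G_1,\dots,G_m:[0,b]\to[0,1]$ be continuous and nondecreasing, with $\sum_dG_d=g$ and $G_d\le g/M$. Then
\[
G_d(t)=G_d(b)+(1-G_d(b))\frac{g(t)-g(b)}{m-g(b)},\qquad b<t\le b',
\]
extends them to distribution functions with the same two properties.
\end{lemma}

\noindent{\it Proof.} The sum is $g(t)$. Both sides of $G_d\le g/M$ are affine in $g(t)$, and the inequality holds at $t=b$ and at $t=b'$. \qed

\begin{lemma}\label{lempois}
Let $\pi_j(t)=e^{-t}t^j/j!$ and $S(t)=\sum_dG_d(t)^2$. Under \eqref{G}, for $j\le r$ and $t>0$,
\[
|P(\nu(t)=j)-\pi_j(t)|\le Ct^2e^{-t/2}/M.
\]
If $M\to\infty$, then for each fixed $t$,
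\[
P(\nu(t)=j)-\pi_j(t)=-\tfrac12S(t)\pi_j''(t)+o(1/M).
\]
\end{lemma}

\noindent{\it Proof.} For $t>m$ we have $P(\nu(t)=j)=0$, and the first bound is clear. Let $t\le m$ and $|z|=1/2$, and put $w_d=G_d(t)(1-z)$. Both $1-w_d$ and $e^{-w_d}$ have modulus at most $e^{-G_d(t)/2}$, and they differ by at most $|w_d|^2/2$. Replacing one factor of $\E z^{\nu(t)}=\prod_d(1-w_d)$ at a time, we get
\[
|\E z^{\nu(t)}-e^{-t(1-z)}|\le2S(t)e^{-t/2}\le2t^2e^{-t/2}/M.
\]
For fixed $t$, expanding $\sum_d\log(1-w_d)$ gives
\[
\E z^{\nu(t)}=e^{-t(1-z)}\{1-\tfrac12S(t)(1-z)^2+O(M^{-2})\}.
\]
Note that $(1-z)^2e^{-t(1-z)}$ is the second derivative of $e^{-t(1-z)}$ in $t$. Cauchy's formula for the coefficient of $z^j$ proves both statements. \qed

\begin{lemma}\label{lemPsi}
Under \eqref{season}, if $\lambda(x)\le M/2$, then
\[
|\Psi(R(x))-\lambda(x)|\le\lambda(x)\,(2\lambda(x)/M)^s.
\]
\end{lemma}

\noindent{\it Proof.} Put $q_d=1-F_d(x)$ and $v_d=q_d/(1-q_d)\le2\lambda(x)/M$. The number of exceedances of $x$ has generating function $\prod_d(1+v_dz)/(1+v_d)$. Up to degree $r$, this agrees with the polynomial in \eqref{Psi}. Hence $\Psi(R(x))=\sum_d\psi(v_d)$, where
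\[
\psi(v)=s\log(1+v)-\sum_{j=1}^r(s-j)\frac{(-1)^{j-1}v^j}{j}.
\]
The identity $\sum_{j=1}^r(s-j)z^{j-1}=s/(1-z)-(1-z^s)/(1-z)^2$ at $z=-v$ yields
\[
\psi'(v)=\frac{1-(-v)^s}{(1+v)^2}.
\]
As $q_d=\int_0^{v_d}(1+v)^{-2}dv$, we obtain $|\psi(v_d)-q_d|\le v_d^sq_d$. Now sum over $d$. \qed

\vspace{10pt}
We turn to the exchange construction. Matching power sums is a familiar way to make sums of indicators close in law; see, e.g., Daskalakis and Papadimitriou~\cite{DP}. Here we match the power sums of the odds in two groups of days within one block.

Consider the two lists
\[
\tfrac12\{1+\cos(2\pi d/s+\omega)\},\quad d=1,\dots,s,\qquad\mbox{with $\omega=0$ and $\omega=\pi/s$}.
\]
Their power sums of orders $1,\dots,r$ agree, because the sum of a trigonometric polynomial of degree less than $s$ over $s$ equally spaced points is invariant under rotation. By Newton's identities, their elementary symmetric functions $e_0,\dots,e_r$ agree. The lists are different, since only the first contains $1$. We may therefore name them $A$ and $B$ so that
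\begin{equation}\label{AB}
Q_A(z)-Q_B(z)=\kappa_0z^s,\qquad\kappa_0>0,
\end{equation}
where $Q_A(z)=\prod_{\theta\in A}(1+\theta z)$ and $Q_B$ is defined likewise. The $2s$ entries lie in $[0,1]$ and have average $1/2$. For $r=1$, $A=(\frac12,\frac12)$ and $B=(0,1)$.

\begin{lemma}\label{lemswap}
Let $\tau>0$ and $0<\varepsilon\le1$, and let $H_A,H_B$ be distributions on $(\tau,\infty]$. Attach an independent variable to each entry $\theta$ of the two lists as follows. With probability $\varepsilon\theta/(1+\varepsilon\theta)$ it is uniform on $(0,\tau)$. Otherwise it has law $H_A$ or $H_B$, according to its list.

(i) The joint law of the $s$ smallest of these $2s$ variables does not change when $H_A$ and $H_B$ are exchanged.

(ii) For some $\kappa>0$ depending only on $r$,
\[
\Delta(\varepsilon):=\sum_{\theta\in B}\frac1{1+\varepsilon\theta}-\sum_{\theta\in A}\frac1{1+\varepsilon\theta}\ge\kappa\varepsilon^s.
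\]
\end{lemma}

\noindent{\it Proof.} (i) Let $I_A$ and $I_B$ count the variables of each list that fall in $(0,\tau)$. Given $(I_A,I_B)=(i,j)$, the unordered sample consists of $i+j$ uniform variables, $s-i$ draws from $H_A$ and $s-j$ draws from $H_B$, all independent. If $i+j\ge s$, the $s$ smallest values do not involve $H_A$ or $H_B$. If $i+j\le r$, exchanging $H_A$ and $H_B$ has the same effect as exchanging $i$ and $j$, and
\[
P(I_A=i,I_B=j)=\frac{e_ie_j\,\varepsilon^{i+j}}{Q_A(\varepsilon)Q_B(\varepsilon)}
\]
is symmetric in $i$ and $j$.

(ii) The sum over $A$ equals $\{sQ_A(\varepsilon)-\varepsilon Q_A'(\varepsilon)\}/Q_A(\varepsilon)$, and similarly for $B$. By \eqref{AB} the two numerators are equal. Thus
\[
\Delta(\varepsilon)=\frac{\kappa_0\varepsilon^s}{Q_A(\varepsilon)}\sum_{\theta\in B}\frac1{1+\varepsilon\theta}\ge s2^{-s-1}\kappa_0\varepsilon^s,
\]
as required. \qed

\vspace{10pt}
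\noindent{\it Proof of Theorem~\ref{thm1}.} For one block, let
\[
W=\frac1r\sum_{j=1}^r\log\frac{T_{(s)}}{T_{(j)}}=\frac1r\int_0^\infty\nu(t)1\{\nu(t)\le r\}\frac{dt}t,
\]
and let $\overline W$ be its average over the blocks. By \eqref{tails}, all moments of $W$, $T_{(s)}$ and $\log T_{(s)}$ are bounded uniformly over $\mathcal P$. So \eqref{rep} gives $\widehat\gamma=\gamma\overline W+O_p(Lm^{-\beta})$.

By \eqref{G} and $M\to\infty$, the Poisson limit theorem for null arrays shows that $\nu$ converges in law to a Poisson process of rate one. Hence $rW$ converges in law, and with all moments, to a sum of $r$ independent unit exponential variables. Lyapunov's theorem gives $\zeta_n:=(rk)^{1/2}(\overline W-\E W)\td N(0,1)$.

Put $b_n=\E W-1$ and $\phi=r^{-1}\sum_{j=1}^rj\pi_j$. Since $\int_0^\infty\phi(t)dt/t=1$, Lemma~\ref{lempois} and dominated convergence show that $b_n=O(1/M)$ and
\begin{equation}\label{bias}
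Mb_n=-\frac12\int_0^\infty MS(t)\phi''(t)\frac{dt}t+o(1).
\end{equation}
This proves \eqref{expansion} for $\widehat\gamma$. Next,
\[
\log\widehat x_p-\log x_p=-a(\widehat\gamma-\gamma)+\Big\{\frac1k\sum_{i=1}^k\log X^{(i)}_{m,s}-\mu-\gamma\sum_{j=s}^m\frac1j\Big\}+O(Lp^\beta).
\]
In the iid case $\E\log(m/T_{(s)})=\sum_{j=s}^m1/j$. Integrating the first bound of Lemma~\ref{lempois} against $dt/t$ shows that this expectation differs by $O(1/M)$ between any two models. The term in braces is therefore $O_p(k^{-1/2}+M^{-1}+Lm^{-\beta})$. Since $-a\to\infty$, we obtain \eqref{expansion} for the quantile.

For the example, let $I(b)=\int_0^\infty\min(t,b)^2\phi''(t)dt/t$. The derivative of $I'(b)/(2b)$ is $-\phi''(b)/b$, which is not identically zero. So we can fix $b>0$ with $I(b)\ne0$. On $[0,b]$, put $G_d(t)=t/\lceil M\rceil$ for $d\le\lceil M\rceil$, and $G_d=0$ for the other dates. Extend these functions by Lemma~\ref{lemext} with $g(t)=t$, and let $X_d=(m/T_d)^\gamma$. Then $F$ is Pareto, \eqref{season} holds, and for fixed $t$
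\[
MS(t)=(1-\Lambda^{-1})\min(t,b)^2+\Lambda^{-1}t^2+o(1).
\]
As $\int_0^\infty t\phi''(t)dt=\phi(0)=0$, \eqref{bias} gives $Mb_n=-\frac12(1-\Lambda^{-1})I(b)+o(1)$. This is bounded away from zero.

The last assertion follows from \eqref{expansion}. Indeed, if $k/M^2\not\to0$, then in the example the normalized error, along a subsequence, either has a normal limit with nonzero mean or is unbounded in probability. \qed

\vspace{10pt}
\noindent{\it Proof of Theorem~\ref{thm2}.} Put $u=\ell/k\le1/50$. The variables $V_i=R_1(Y_i)$, $i=1,2$, are the order statistics of ranks $\ell+1$ and $4\ell+1$ in a uniform sample of size $k$. So $V_1/u\to1$ and $V_2/u\to4$ in probability. Since $R_1\le\lambda\le-\log(1-R_1)$, with probability tending to one
\begin{equation}\label{levels}
0.9u\le\lambda(Y_1)\le1.2u,\qquad3.6u\le\lambda(Y_2)\le5u.
\end{equation}
The process $(\widehat R_j-R_j)/(1-R_j)$ is a martingale as $x$ decreases, and $R_j\le\lambda^j$. Doob's inequality gives
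\begin{equation}\label{doob}
\E\sup_{x:\,\lambda(x)\le5u}|\widehat R_j(x)-R_j(x)|^2\le Cu^j/k,\qquad1\le j\le s.
\end{equation}
The function $\Psi$ is smooth on $[0,1/2]^s$. Also $(u/k)^{1/2}=u\ell^{-1/2}$ and
\begin{equation}\label{small}
\ell^{1/2}(u/M)^s=(\ell/N_2)^{s+1/2},\qquad
\ell^{1/2}L(u/m)^\beta=L(\ell/N_3)^{\beta+1/2}.
\end{equation}
Together with Lemma~\ref{lemPsi}, these facts yield
\begin{equation}\label{key}
\widehat\lambda(Y_i)-\lambda(Y_i)=O_p(u\ell^{-1/2}),\qquad i=1,2.
\end{equation}
Thus $\eta_i:=\log\{\widehat\lambda(Y_i)/\lambda(Y_i)\}=O_p(\ell^{-1/2})$. By \eqref{rep} and \eqref{new},
\begin{align}
\widetilde\gamma-\gamma&=\frac{\gamma(\eta_1-\eta_2)+O_p(L(u/m)^\beta)}{\log\{\widehat\lambda(Y_2)/\widehat\lambda(Y_1)\}},\label{errg}\\
\log\widetilde x_p-\log x_p&=(\widetilde\gamma-\gamma)\log\frac{\widehat\lambda(Y_1)}{mp}+\gamma\eta_1+O_p(L(u/m)^\beta+Lp^\beta).\label{errq}
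\end{align}
By \eqref{levels} and \eqref{key}, the denominator in \eqref{errg} exceeds $1$ with probability tending to one. The factor multiplying $\widetilde\gamma-\gamma$ in \eqref{errq} is $\log(\ell/(np))+O_p(1)$. Since $p=O(u/m)$, part (i) follows from \eqref{small}.

In part (ii), $u\to0$ and both quantities in \eqref{small} tend to zero. Linearizing \eqref{Psi} shows that the gradient of $\Psi$ at the origin is $(1,\dots,1)$. By \eqref{doob}, the coordinates $j\ge2$ are negligible. The mean value theorem then gives
\[
\widehat\lambda(Y_i)-\lambda(Y_i)=\widehat R_1(Y_i)-V_i+o_p(u\ell^{-1/2}).
\]
Here $\widehat R_1(Y_1)=u$, $\widehat R_1(Y_2)=4u$, and $\lambda(Y_i)/V_i\to1$ in probability. Hence
\[
\eta_1-\eta_2=\log(V_2/V_1)-\log4+o_p(\ell^{-1/2}).
\]
By R\'enyi's representation, $\log(V_2/V_1)$ is distributed as $\sum_{j=\ell+1}^{4\ell}E_j/j$ with iid unit exponential $E_j$. So $\ell^{1/2}(\eta_1-\eta_2)\td N(0,3/4)$. The denominator in \eqref{errg} tends to $\log4$, and $\log(\ell/(np))\to\infty$. Part (ii) now follows from \eqref{errg} and \eqref{errq}. \qed

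\vspace{10pt}
In the next two proofs we choose the laws $G_d$ first and define $X_d$ as a fixed decreasing function of $T_d$. The sum $\sum_dG_d(t)$ need not equal $t$, and \eqref{season} becomes $G_d\le M^{-1}\sum_eG_e$.

\vspace{10pt}
\noindent{\it Proof of Theorem~\ref{thm3}.} Split the block into independent sets of $2s$ variables as in Lemma~\ref{lemswap}, with $\tau=1$, and put $X_d=1/T_d$. Let $H$ have density $\varepsilon$ on $(1,2]$ and $1-\varepsilon$ on $(2,3]$, and let $H_0$ be uniform on $(2,3]$. Take $(H_A,H_B)=(H,H_0)$ in the first model and $(H_0,H)$ in the second. The $s$ smallest values in a block are a function of the $s$ smallest values in each set. By Lemma~\ref{lemswap}(i), they have the same law in both models.

Put $q=\varepsilon/(1+\varepsilon)$. Since $\theta q\le\varepsilon\theta/(1+\varepsilon\theta)\le q$, each $G_d$ is at most $qt$ on $[0,1]$ and at most $q+(1-q)H(t)$ on $[1,2]$, while their average is at least half of these bounds. On $[2,3]$ each $G_d$ moves linearly to $1$. Hence \eqref{season} holds with $\Lambda=2$. At $x=1/2$ both average tails lie in $[\varepsilon/4,2\varepsilon]$, and their difference is $\varepsilon\Delta(\varepsilon)/(2s)$. Lemma~\ref{lemswap}(ii) completes the proof. \qed

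\vspace{10pt}
\noindent{\it Proof of Theorem~\ref{thm4}.} Let $c_0>0$ be a small constant, and put
\[
X_d=(m/T_d)^{\gamma_+},\qquad u=N/k\le1,\qquad\delta=c_0N^{-1/2},\qquad g(t)=u(t/u)^{1+\delta}.
\]
We construct two models $P_0,P_1\in\mathcal P$. In $P_0$ we will have $\sum_dG_d(t)=t$, and in $P_1$ we will have $\sum_dG_d(t)=g(t)$ at least for $t\le u$. Their indices are then $\gamma_+$ and $\gamma_+/(1+\delta)$, and the latter exceeds $\gamma_-$ for large $k$. Since $mp\le u/2$, their values of $\log x_p$ differ by
\[
\frac{\gamma_+\delta}{1+\delta}\log\frac u{mp}=\frac{\gamma_+\delta}{1+\delta}\log\frac N{np}.
\]
By Le Cam's two-point inequality, it suffices to make the total variation distance between the two laws of the data at most $1/2$.

The following fact is used twice. Suppose that two models have the same $G_d(t)$ for $t\ge u$, with $\sum_dG_d(u)=u$. Suppose also that on $[0,u]$ every $G_d$ is proportional to $t$ in the first model and to $g(t)$ in the second. Then the Kullback--Leibler divergence between the complete samples is
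\begin{equation}\label{KL}
-ku\int_0^1\log\{(1+\delta)v^\delta\}dv=N\{\delta-\log(1+\delta)\}\le c_0^2/2.
\end{equation}
By Pinsker's inequality, the total variation distance is at most $c_0/2$.

\vspace{6pt}
\noindent{\it Case 1: $N=N_2$.} Here $N\ge k^{2/3}$ and $(u/M)^s=N^{-1/2}$. Let $t_j=2^ju$, and let $J$ be the first index with $t_J\ge3\log k$. Then $t_J\le6\log k$, $J=O(\log k)$ and $\delta(J+2)^3\to0$. In particular, $g(t_J)\le2t_J<m$ for large $k$. For $0\le j<J$, define
\[
w_j=\frac1{16s(j+1)^2},\qquad n_j=\lceil w_j\max(M,t_j)\rceil,\qquad
\sigma_j=\frac{w_j}{n_j},\qquad\varepsilon_j=\sigma_jt_j.
\]
Using $\sum_jw_j\le1/(8s)$ and \eqref{growth}, we have for large $k$
\begin{equation}\label{budget}
\sigma_j\le\frac1M,\qquad\varepsilon_j\le1,\qquad2s\sum_jn_j\sigma_j\le\frac14,\qquad
2s\sum_jn_j\le\frac m4+2sJ\le\frac m2.
\end{equation}
Since $\lceil x\rceil\le2\max(x,1)$, we have $\sigma_j\ge\frac12\min(w_j,1/M,1/t_j)$, and so $\varepsilon_j\ge\frac12\min(w_jt_j/M,1)$. It follows that
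\begin{equation}\label{enough}
\kappa w_j\varepsilon_j^s\ge\kappa2^{-s}\min\big(w_j^{s+1}2^{js}N^{-1/2},\,w_j\big)\ge2\delta(j+2)
\end{equation}
for small $c_0$ and large $k$. For the first term of the minimum we used $\inf_jw_j^{s+1}2^{js}/(j+2)>0$, and for the second we used $\delta(J+2)^3\to0$.

Let $H_j$ have density
\[
h_j(t)=\frac{g'(t)-1}{n_j\Delta(\varepsilon_j)},\qquad t_j<t\le t_{j+1},
\]
with its remaining mass at $\infty$. On this interval $0\le g'(t)-1\le e^{\delta(j+2)}-1\le2\delta(j+2)$. By \eqref{enough} and Lemma~\ref{lemswap}(ii), $0\le h_j\le\sigma_j$. The integral of $h_j$ is therefore at most $\varepsilon_j\le1$, so $H_j$ is a distribution.

We now define $P_0$ and an auxiliary model $P^*$ on $[0,t_J]$. For each $j<J$, take $n_j$ independent sets of $2s$ variables as in Lemma~\ref{lemswap}, with $\tau=t_j$ and $\varepsilon=\varepsilon_j$. In $P_0$, let $H_A=H_j$ and let $H_B$ be the unit mass at $\infty$. In $P^*$, exchange the two. Call all these variables special. In both models, a special variable of level $j$ has density at most $\sigma_j$ on $[0,t_J]$.

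Let $K(t)$ be the sum of the special distribution functions under $P_0$. By \eqref{budget}, $K'\le1/4$, and $m'\ge m/2$ dates remain. In both models, give each remaining date the distribution function $(t-K(t))/m'$ on $[0,t_J]$. This function is increasing, and it is at most $2t/m\le\min(1,t/M)$.

Under $P_0$ we have $\sum_dG_d(t)=t$. The exchange at level $j$ adds $n_j\Delta(\varepsilon_j)h_j=g'-1$ to the total density on $(t_j,t_{j+1}]$, and adds nothing elsewhere. Under $P^*$, the sum is thus $t$ on $[0,u]$ and $g(t)\ge t$ on $[u,t_J]$. In both models $G_d(t)\le t/M$ for every $d$, so \eqref{season} holds on $[0,t_J]$. Redistribute the mass outside $[0,t_J]$ by Lemma~\ref{lemext}, with sum $t$ for $P_0$ and sum $\max(t,g(t))$ for $P^*$.

Obtain $P_1$ from $P^*$ by replacing $G_d(t)$ with $G_d(g(t))$ for $t\le u$. This preserves \eqref{season}, and the sum is now $g$ until it reaches $m$. Hence $P_0$ and $P_1$ belong to $\mathcal P$, and both have exactly Pareto average distributions.

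Every $G_d$ of $P^*$ is linear on $[0,u]$, so \eqref{KL} bounds the distance between $P^*$ and $P_1$ by $c_0/2$. Now replace all values above $t_J$ by $\infty$. By Lemma~\ref{lemswap}(i), applied to each set of special variables, the $s$ smallest values of a block then have the same law under $P_0$ and $P^*$. By \eqref{tails}, the replacement affects the data with probability at most $2^rke^{-t_J/2}\to0$, and this probability is the same in both models. The distance between the data under $P_0$ and $P_1$ is therefore at most $c_0/2+o(1)$.

\vspace{6pt}
\noindent{\it Case 2: $N=N_3$.} Here $L>0$, and we use the classical argument of Hall and Welsh~\cite{HW}. Take iid models, with $G_d(t)=t/m$ under $P_0$ and $G_d(t)=\min(t,g(t))/m$ under $P_1$. Then \eqref{KL} applies. Under $P_1$, $\log U(y)$ is affine in $\log y$ for $y\ge y_0:=n/N$. For $y<y_0$ it differs from this affine function by at most
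\[
\gamma_+\delta\log(y_0/y)\le\gamma_+\delta\beta^{-1}(y_0/y)^\beta=c_0\gamma_+\beta^{-1}y^{-\beta}.
\]
So \eqref{hall} holds for small $c_0$.

\vspace{6pt}
\noindent{\it Case 3: $N=N_1$.} Here $u=1$. Take the iid Pareto models with $G_d(t)=t/m$ and $G_d(t)=g(t)/m$, and censor the data at $t_*=3\log k$. By \eqref{tails} and $g(t_*)\ge t_*$, censoring changes the data with probability $o(1)$ in both models. On $(0,t_*]$ the ratio of the hazard rates is
\[
\varrho(t)=(1+\delta)t^\delta\,\frac{m-t}{m-t^{1+\delta}}.
\]
By \eqref{growth}, $\varrho\le C$ and $|\log\varrho(t)|\le C\delta(1+|\log t|)$ there. Under $P_0$, the process counting the observed values of one block has intensity $(m-\nu(t-))1\{\nu(t-)\le r\}/(m-t)$, whose mean is at most $Ce^{-t/2}$. The likelihood formula for counting processes (see \cite{ABGK}) bounds the Kullback--Leibler divergence for $k$ blocks by
\[
Ck\int_0^{t_*}e^{-t/2}(\varrho-1-\log\varrho)\,dt\le Ck\delta^2=Cc_0^2.
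\]

In all three cases the distance is at most $1/2$ for small $c_0$ and large $k$. \qed

\vspace{10pt}
\noindent{\it Proof of Theorem~\ref{thm5}.} Cases 2 and 3 above use only iid models. In these models the dates of the order statistics are uniformly distributed and independent of the values. The same two constructions therefore give the lower bound with $N^\dagger$.

For the upper bound, let $\ell=\lfloor N^\dagger/50\rfloor$ and $u=\ell/k$. It suffices to prove \eqref{key} for $\widehat\lambda^\dagger$, because $N_2$ enters the proof of Theorem~\ref{thm2}(i) only there. We work on the scale $t=\lambda(x)$, so that \eqref{G} holds.

Let $Y(t)$ be the number of blocks with $T_{(1)}\ge t$, and put $S_d=1-G_d$. The number of blocks whose smallest value is at most $t$ and has date $d$ has compensator $\int_0^tY\,dG_d/S_d$. The resulting martingales $\mathcal M_d$ are orthogonal, since the compensators are continuous and there are no common jumps. Let $\widehat S_d$ be the right-continuous version of $\widehat F_d$ on this scale. Stop at $\tau=\min(5u,\lambda(Y_2))$. On $[0,\tau]$ we have $Y\ge k/2$ and $S_d\ge0.9$. The Duhamel identity for product-limit estimators (see \cite{ABGK}) gives
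\[
\xi_d(t):=\frac{\widehat S_d(t\wedge\tau)}{S_d(t\wedge\tau)}-1
=-\int_0^{t\wedge\tau}\frac{\widehat S_d(v-)}{S_d(v)}\,\frac{d\mathcal M_d(v)}{Y(v)}.
\]
So the $\xi_d$ are orthogonal martingales with $\E\xi_d(t)^2\le CG_d(5u)/k$. These bounds sum to $Cu/k$. For $t\le\tau$, integration by parts gives
\[
\sum_d(\widehat S_d-S_d)(t)=\sum_d\int_0^tS_d\,d\xi_d-\int_0^t\sum_d\xi_d(v)G_d'(v)\,dv.
\]
The first term is a martingale with variance at most $Cu/k$. In the second, the $G_d'$ are nonrandom and lie in $[0,1]$, so the integrand has second moment at most $Cu/k$. By the inequalities of Doob and Markov, the supremum of the absolute value of the left side over $[0,\tau]$ is $O_p((u/k)^{1/2})$. In view of \eqref{levels}, this proves \eqref{key} for $\widehat\lambda^\dagger$. \qed

\end{document}
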